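# Shallow Quantum Neural Networks with a Global Readout: The Optimal Trade-off Between Depth and Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quantum neural networks (QNNs) that output $a\sqrt{P(x)}$, where $P(x)$ is the probability that all measured qubits read zero. The rescale coefficient $a$ multiplies the number of runs by about $a^2$. We determine how $a$ must grow as the depth $D$ shrinks, for $L_2$-approximation of $[0,1]$-valued functions in the periodic Sobolev unit ball. The circuits consist of one- and two-qubit gates and integer-frequency encodings, with unlimited width and connectivity.

In fixed dimension and at accuracy $\epsilon\to0$, the optimum is $\log a=\Theta(\log^2(1/\epsilon)/D)$ for $4\le D\le\log_2\log_2(1/\epsilon)-O(1)$. It then drops to $a=1$ at depth $(1+o(1))\log_2\log_2(1/\epsilon)$. At small fixed accuracy and growing dimension $d$, the optimum is $\log a=\Theta(\log^2d/D)$ for $4\le D\le c\log d$. In this second regime, constant-depth classical stochastic circuits with the same readout, whose gates read boundedly many coordinates, need $a=e^{\Omega(\sqrt d)}$.

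The proofs give an exact depth-four implementation of any $n$-term Fourier series with $O(n)$ qubits and quasi-polynomial rescaling, and a structure theorem for small output probabilities of shallow circuits.

## 1 Introduction

A central achievement of classical approximation theory is to explain what depth contributes to a neural network and how much it costs to do without it. The question is more pressing for quantum networks, because decoherence limits depth directly.

Tang, Zhang and Sun (2026) introduced the spectral adaptive quantum neural network (SAQNN). It realizes an $n$-term Fourier series with $O(n)$ parameters and approximates Sobolev functions at the $n$-width rate. Its output is the square root of the expectation of the global observable $|0\rangle\langle0|$, multiplied by a coefficient $a$. Its depth is $O(n\log n)$, and the first open problem of that paper is to reduce the depth while preserving expressivity.

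The global readout makes this problem subtle. A local observable sees only a small light cone, which gives easy depth lower bounds. A global observable sees every gate of an arbitrarily wide circuit. Moreover, a large $a$ permits postselection, which carries information beyond light cones. Since estimating the output to accuracy $\epsilon$ takes about $a^2/\epsilon^2$ runs, depth has to be studied together with $a$. This paper finds the trade-off between them.

### 1.1 Related research

**Classical models.** Approximation rates of ReLU networks on Sobolev classes are well understood (Yarotsky, 2017; Siegel, 2023). Eldan and Shamir (2016) and Telgarsky (2016) proved that reducing depth can force a large increase in width.

**Quantum-classical hybrid models.** When a classical layer combines many separate expectation values, very short circuits are universal (Goto et al., 2021). The Fourier terms can then be summed classically. Like Yu et al. (2024) and Tang et al. (2026), we ask what the circuit can do by itself. Our lower bounds do not apply to hybrid readouts.

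**Quantum models.** Schuld et al. (2021) described QNN outputs as Fourier series. Yu et al. (2024) and Tang et al. (2026) gave explicit multivariate approximators whose depth is at least linear in the number of terms. With ancillas, an $n$-dimensional state can be prepared in depth $O(\log n)$ (Zhang et al., 2022; Sun et al., 2023). Postselected teleportation flattens any circuit to constant depth, at a cost in $a$ exponential in its size (Terhal and DiVincenzo, 2004). Feed-forward and unbounded fan-in gates also give constant-depth constructions, for example of W states (Buhrman et al., 2024; Joshi and Vasconcelos, 2026). Our model has neither resource.

**Output probabilities of shallow circuits.** Bravyi et al. (2021), Coble and Coudron (2021) and Coudron et al. (2026) gave classical algorithms for these probabilities. The last work is technically closest to ours. It singles out the output bits that are unlikely to be wrong and treats them by a cluster expansion. We use the same split, together with an inclusion–exclusion argument related to that of Coble and Coudron. Our goal is different: we bound the functions that a circuit can express, even when its acceptance probability is superpolynomially small.

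### 1.2 Our results

Throughout, $\log=\log_2$. Let $\mathcal S^s_d$ be the set of $[0,1]$-valued functions in the unit ball of $H^s(\mathbb T^d)$. Networks are defined in Section 2.1. Let $a^*(D,\epsilon)$ be the infimum of all $A\ge1$ such that every $f\in\mathcal S^s_d$ has a depth-$D$ network, of any width, with $a\le A$ and $L_2$ error at most $\epsilon$.

**Theorem 1 (depth–rescale law).**

(a) *Fix $d,s$ and let $\epsilon\to0$. For a constant $C=C(d,s)$,*
$$\log a^*(D,\epsilon)=\Theta\!\left(\frac{\log^2(1/\epsilon)}{D}\right)\qquad\text{for }4\le D\le\log\log(1/\epsilon)-C,$$
*whereas $a^*(D,\epsilon)=1$ for some $D=(1+o(1))\log\log(1/\epsilon)$.*

(b) *Fix $s$ and $0<\epsilon\le\epsilon_0(s)$, and let $d\to\infty$. For a constant $c=c(s)>0$,*
$$\log a^*(D,\epsilon)=\Theta\!\left(\frac{\log^2d}{D}\right)\qquad\text{for }4\le D\le c\log d.$$

*The implied constants depend only on the fixed quantities.*

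The law follows from two constructions and two lower bounds.

**Theorem 2.** *Let $g(x)=\sum_{v=1}^nc_ve^{\mathrm ij_v\cdot x}$ be nonzero, with $n\ge2$ distinct frequencies, and let $m=\lceil\log n\rceil$. For every $D\ge4$ there is a circuit $U(x)$ of depth at most $D$ on at most $6n$ qubits such that*
$$a\langle0|U(x)|0\rangle=g(x)\ \text{ for all }x,\qquad 0<a\le\|g\|_2\,2^{\frac{m^2}{2(D-3)}+2m}.$$
*The circuit depends on the coefficients through only $2n$ rotation angles.*

**Theorem 3.** *Let $0<\epsilon\le1/2$ and $\Lambda=\log(4d\log(1/\epsilon))$. Every $f\in\mathcal S^s_d$ has a network with error at most $\epsilon$, rescale $a=1$, width $(1/\epsilon)^{O(d)}$ and depth $\Lambda+O(\sqrt\Lambda\log\Lambda)$. If every qubit must be measured, the same holds with leading term $2\Lambda$.*

**Theorem 4.** *Fix $d,s$. There are $c,C>0$ such that, for all small $\epsilon$, some smooth $f\in\mathcal S^s_d$ has the following property. Every network of depth $D\le\log\log(1/\epsilon)-C$ with error at most $\epsilon$ satisfies $\log a\ge c\log^2(1/\epsilon)/D$. If $2s<d$, then $f$ can be chosen with values in $[1/4,3/4]$.*

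**Theorem 5.** *Fix $s$. There are $\eta,\epsilon_0,c>0$ such that, for all large $d$, the function*
$$f_d(x)=\frac12+\eta\sin\Big(\frac1{\sqrt d}\sum_{t=1}^d\cos x_t\Big)$$
*lies in $\mathcal S^s_d$, and every network of depth $D\le c\log d$ approximating it to error $\epsilon_0$ satisfies $\log a\ge c\log^2d/D$.*

The quasi-polynomial cost in high dimension depends on interference. Consider the classical counterpart of our model, also defined in Section 2.1.

**Theorem 6.** *Let $f_d,\epsilon_0$ be as in Theorem 5, with $d$ large. Every stochastic network of depth $D$, whose gates each read at most $k$ coordinates and which approximates $f_d$ to error $\epsilon_0$ with $a\ge1$, satisfies $\ln(4a)\ge c(s)\sqrt d/(k8^D)$.*

These results have three consequences.

- Every function computed by SAQNN with a Fourier basis can be computed in depth four, with the same readout and the same order of parameters. The price is $O(n)$ qubits and quasi-polynomial rescaling.
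- With polynomial rescaling, the optimal depth is $(1+o(1))\log\log(1/\epsilon)$ in fixed dimension and $\Theta(\log d)$ at small fixed accuracy.
- At constant depth and small fixed accuracy, quantum networks cover $\mathcal S_d^s$ with $a=d^{O(\log d)}$, while stochastic networks with bounded $k$ need $a=e^{\Omega(\sqrt d)}$. This compares two models with the same readout. It makes no claim about ReLU networks.

### 1.3 Organization

Section 2 fixes the model. Section 3 gives the constructions, states the structure theorem, derives Theorem 1 and applies the results to W states. Section 4 discusses limitations and open problems. The remaining proofs are in the appendices.

## 2 Preliminaries

The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries the uniform probability measure. We write $|W_b\rangle$ for the uniform superposition of the $b$-bit strings of Hamming weight one.

### 2.1 Networks with a global readout

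A *network of depth $D\ge1$* starts from $|0\cdots0\rangle$ and applies $D$ layers of gates, acting on disjoint qubits within each layer. A gate is either a fixed unitary on one or two qubits or an *encoding gate*
$$E_j(x)=\operatorname{diag}(1,e^{\mathrm ij\cdot x}),\qquad j\in\mathbb Z^d.$$
Up to a global phase, these include both Fourier encodings of SAQNN. A set $V$ of qubits is then measured, with outcomes $B_i\in\{0,1\}$. The output is
$$F(x)=a\sqrt{P(x)},\qquad P(x)=\Pr[B_i=0\text{ for all }i\in V].$$
SAQNN measures every qubit.

In the lower bounds, the width, wiring, frequencies and measured set may all depend on the target. We may assume $a\ge1$, because an extra independent qubit lowers $P$ by any desired factor.

A *stochastic network* has bits in place of qubits. Its gates are stochastic maps on one or two bits, whose transition probabilities are arbitrary measurable functions of the coordinates they read. Its output is again $a\sqrt P$.

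### 2.2 Sobolev functions

For an integer $s\ge1$, let $\|f\|_{H^s}^2=\sum_{|\alpha|\le s}\|\partial^\alpha f\|_2^2$. The weight of $|\hat f(j)|^2$ in this sum is at least $\max(|j|_\infty^{2s},|j|_1)$. Hence every $f\in\mathcal S^s_d$ is within $\epsilon$ of a truncated Fourier series $g$ with $\|g\|_2\le1$ and
$$n\le\min\big\{(2\epsilon^{-1/s}+1)^d,\ (2d+1)^{\epsilon^{-2}}\big\}\tag{1}$$
terms. The second bound keeps the frequencies with $|j|_1\le\epsilon^{-2}$. Sharper counts appear in Tang et al. (2026), but (1) suffices here.

### 2.3 Light cones

The backward light cone of a measured qubit contains fewer than $2^D$ gates and at most $2^D$ input qubits. Join two elements of $V$ if their cones share an input qubit. Closed neighborhoods in this graph have size at most
$$\Delta=4^D,$$
so a ball $\mathrm{Ball}(i,\rho)$ has at most $\Delta^\rho$ elements. Outcomes on disjoint sets with no edge between them are independent. Define
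$$p_i(x)=\Pr[B_i=1],\qquad N(x)=\sum_{i\in V}p_i(x),\qquad Z_S(x)=\Pr[B_i=0\text{ for all }i\in S].$$

The graph has a proper coloring with $\Delta$ colors. For each color class $I$ we have $P\le\prod_{i\in I}(1-p_i)\le\exp(-\sum_{i\in I}p_i)$. Therefore
$$N(x)\le\Delta\ln(1/P(x)).\tag{2}$$
This subsection applies equally to stochastic networks.

## 3 Model construction and analysis

### 3.1 Structure of the tree network

The network of Theorem 2 sums the Fourier terms over the root-to-leaf paths of a tree. All levels are built simultaneously and joined by postselected teleportation. Maximally entangled links would each lose a constant factor in amplitude. We use weakly entangled links, so that the normalization of an entire level costs only a constant factor.

Let $t=D-3$ and $r=\lceil m/t\rceil$. The tree has $n_0=1$ root and $n_l=2^{m-(r-l)t}$ nodes on level $l$, for $1\le l\le r$. Each node on level $l<r$ has $b_l=n_{l+1}/n_l\le2^t$ children. Every non-root node $v$ has a qubit $u_v$. Every *inner* node, meaning one on levels $1,\dots,r-1$, has a second qubit $w_v$. Put $\lambda_l=n_l^{-1/2}$.

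#### 3.1.1 Coefficient encoding

Assign the Fourier terms to distinct leaves. Set $\gamma_v=c_v/\|g\|_2$, with $\gamma_v=0$ on unused leaves. Prepare each leaf qubit in the state
$$\frac{|0\rangle+\gamma_ve^{\mathrm ij_v\cdot x}|1\rangle}{\sqrt{1+|\gamma_v|^2}}.$$
This takes one trainable gate with two angles, followed by one encoding gate.

#### 3.1.2 Weak links

For each inner node $v$ on level $l$, prepare $(u_v,w_v)$ in the state
$$\frac{|00\rangle+\lambda_l|11\rangle}{\sqrt{1+\lambda_l^2}}.$$
Together with the leaves, this gives a state $|\alpha(x)\rangle$ of depth two.

#### 3.1.3 Branching

Define a second state $|\beta\rangle$ as a product over a different grouping of the same qubits. The $u$-qubits of the root's children are in $|W_{b_0}\rangle$. For each inner node $v$ on level $l$, the qubit $w_v$ and the $u$-qubits of the children of $v$ are in
$$\frac{|0\rangle|0\cdots0\rangle+\lambda_l|1\rangle|W_{b_l}\rangle}{\sqrt{1+\lambda_l^2}}.$$
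The circuit $U(x)$ prepares $|\alpha(x)\rangle$ and then inverts a preparation of $|\beta\rangle$. Thus $\langle0|U(x)|0\rangle=\langle\beta|\alpha(x)\rangle$, which is evaluated in Appendix A.

### 3.2 Universal approximation properties

For $f\ge0$ we have $\big||g|-f\big|\le|g-f|$. Theorem 2 therefore shows that depth-four networks approximate every measurable $f:\mathbb T^d\to[0,1]$ in $L_2$, to any accuracy.

Theorem 3 uses the global observable differently. Independent blocks multiply their acceptance probabilities, so their contributions to $-\ln P$ add. Each block contributes one small bump to an approximation of $-2\ln f$. A bump is the probability of an AND of $O(d\log(1/\epsilon))$ independent bits, which accounts for the depth. The proof is in Appendix B.

### 3.3 Optimal bounds for Sobolev functions

The lower bounds show that every shallow network has this additive form, apart from a small core.

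**Lemma 7 (factorization).** *Fix $x$, an integer $\rho\ge2$ and a linear order on $V$, and put $\tau=\Delta^{-3\rho}/64$. Let $H\subseteq V$ contain every $i$ with $p_i(x)>\tau$. Let $\mathcal C$ be the set of vertices within distance $\rho$ of $H$. For $i\notin\mathcal C$ define*
$$S_i=\mathcal C\cup\{i':i'<i\},\qquad T_i=S_i\cap\mathrm{Ball}(i,\rho),\qquad q_i=1-\frac{Z_{T_i\cup\{i\}}}{Z_{T_i}}.$$
*Then $0\le q_i\le2p_i$, and $P'=Z_{\mathcal C}\prod_{i\notin\mathcal C}(1-q_i)$ satisfies*
$$|P-P'|\le32\,\Delta^{-\rho(\rho-1)}N.$$

The neighborhoods have size $\Delta^{O(\rho)}$, while the error is about $\Delta^{-\rho^2}$. This is the source of the squared logarithms in Theorem 1. Letting the core vary with $x$ gives a global description.

**Theorem 8 (structure).** *For every depth-$D$ network, $K\ge1$ and $0<\delta\le1/2$, there are finitely many functions $h_\alpha\ge0$ such that*
$$\Big|\min\{K,-\ln P(x)\}-\min\Big\{K,\sum_\alpha h_\alpha(x)\Big\}\Big|\le\delta\qquad\text{for all }x.$$
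*Each $h_\alpha$ is determined by the values of at most*
$$J=2^{O\left(D+\sqrt{D(K+\ln(1/\delta))}\right)}$$
*encoding gates, regardless of the width.*

Appendix C proves both statements. Appendix D combines Lemma 7 with a counting argument to prove Theorem 4. Appendix E combines Theorem 8 with polynomials over $\mathbb F_2$ to prove Theorem 5.

*Proof of Theorem 1.* Apply Theorem 2 to the truncation in (1). In part (a) we have $m=O(\log(1/\epsilon))$, and in part (b) we have $m=O(\log d)$. In the stated ranges of $D$, the term $2m$ is absorbed into the claimed bound. Theorems 4 and 5 give the matching lower bounds, and Theorem 3 gives $a^*=1$. ∎

The lower bounds also cover outputs $a\langle0|U^\dagger OU|0\rangle$ with $O$ a Pauli string, after replacing $D$ by $2D+1$. Indeed, the modulus of such an output is the output of the network $U^\dagger OU$ with every qubit measured.

### 3.4 Heralded W states

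A circuit *heralds* $|W_n\rangle$ if, conditioned on one prescribed outcome of some measured ancillas, its $n$ target qubits are exactly in $|W_n\rangle$.

**Corollary 9.** *There is an absolute $c>0$ such that, for large $n$ and $3\le D\le c\log n$, the optimal probability of heralding $|W_n\rangle$ with $D$ layers of one- and two-qubit gates and any number of ancillas is $2^{-\Theta(\log^2n/D)}$.*

*Proof.* For the construction, prepare $|\beta\rangle$ with $t=D-2$. Use one more layer to project onto the weak links, and project the unused leaves onto $|0\rangle$. By the calculation in Appendix A, this heralds $|W_n\rangle$ with probability at least $2^{-m^2/t-3m-1}$.

Conversely, suppose a depth-$D$ circuit succeeds with probability $p$. Take $s=1$ in Theorem 5. By (1), we can choose $d$ with $\log d=\Theta(\log n)$ so that $f_d$ is within $\epsilon_0$ of a series $g$ with at most $n$ terms and $\|g\|_2\le1$. Two more layers and a measurement apply to target $v$ the functional
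$$\frac{\langle0|+\gamma_ve^{\mathrm ij_v\cdot x}\langle1|}{\sqrt{1+|\gamma_v|^2}}.$$
The resulting network outputs $|g|$ with $a\le\sqrt{en/p}$. Theorem 5 gives $\log(en/p)=\Omega(\log^2n/D)$. For small $c$, the term $\log(en)$ can be absorbed. ∎

## 4 Summary

We determined the depth–rescale trade-off for Sobolev approximation with a global readout, in both asymptotic regimes considered for SAQNN. Depth four already preserves expressivity and parameter complexity. Its cost is a quasi-polynomial rescale coefficient, which no increase in width can avoid. In fixed dimension this cost disappears at a depth that we located to leading order.

Several questions remain. The constants in Theorem 1(b) depend on $\epsilon$, so the joint dependence on $d$ and $\epsilon$ is open. If every qubit must be measured, we only know that the leading constant of the threshold lies between 1 and 2. The constructions use long-range gates, and the lower bounds assume integer frequencies. Finally, these results concern approximation and give no guarantee about training or noise.

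## A Proof of Theorem 2

**Resources.** Each factor of $|\beta\rangle$ can be prepared in $t+1$ layers. The first layer prepares a state proportional to $|00\rangle+\lambda_l|11\rangle$ on $w_v$ and one child. At the root, it flips one child instead. Each further layer doubles the number of children involved, using the gate
$$|00\rangle\mapsto|00\rangle,\qquad|10\rangle\mapsto(|10\rangle+|01\rangle)/\sqrt2.$$
The total depth is at most $2+(t+1)=D$. The width is $2^m+2\sum_{l=1}^{r-1}n_l\le3\cdot2^m\le6n$.

**Amplitude.** Consider a basis state in the support of both $|\alpha(x)\rangle$ and $|\beta\rangle$. Call $v$ excited if $u_v=1$. The root has exactly one excited child. Since $u_v=w_v$, an excited inner node has exactly one excited child, and an unexcited inner node has none. The excited nodes therefore form a single path to a leaf.

Summing over these paths gives
$$\langle\beta|\alpha(x)\rangle=\kappa\prod_{l=0}^{r-1}b_l^{-1/2}\prod_{l=1}^{r-1}\lambda_l^2\ \sum_v\gamma_ve^{\mathrm ij_v\cdot x},$$
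where
$$\kappa=\prod_{l=1}^{r-1}\Big(1+\frac1{n_l}\Big)^{-n_l}\prod_v(1+|\gamma_v|^2)^{-1/2}\ge e^{-r}.$$
The inequality uses $\sum_v|\gamma_v|^2=1$. Hence the required identity holds with
$$a=\|g\|_2\,\kappa^{-1}2^{m/2}\prod_{l=1}^{r-1}n_l.$$
Finally, $\sum_{l=1}^{r-1}\log n_l=\sum_{k=1}^{r-1}(m-kt)\le m^2/(2t)$, and $m/2+r\log e\le2m$. ∎

## B Proof of Theorem 3

**Lemma 10.** *The AND of $\nu\ge4$ bits can be computed exactly by one- and two-qubit gates in depth $\log\nu+O(\sqrt{\log\nu}\,\log\log\nu)$, using $\mathrm{poly}(\nu)$ ancillas that need not be restored.*

*Proof.* It suffices to compute OR. We use the phase reduction of Høyer and Špalek (2005), preparing its entangled states in advance. Let $k=\lceil\sqrt{\log\nu}\rceil$, and consider $2^k$ bits of Hamming weight $w$. Suppose that $k+1$ GHZ states on $2^k$ qubits are available.

Make $k+1$ copies of each bit in depth $O(\log k)$. One layer of controlled phases gives GHZ state $l$ the relative phase $e^{\mathrm i\pi w/2^l}$, for $0\le l\le k$. Undo the GHZ preparations in depth $k+1$, leaving one relevant qubit from each.

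If $w=0$, all these qubits are $|0\rangle$. If $w$ is an odd multiple of $2^l$, qubit $l$ is $|1\rangle$. A Toffoli tree of depth $O(\log k)$ now writes the OR exactly.

Repeat this reduction $\lceil(\log\nu)/k\rceil$ times, padding groups with zeros. Prepare the GHZ states of all rounds during the first $k+1$ layers. The total depth is $k+1+\lceil(\log\nu)/k\rceil(k+O(\log k))$. ∎

**Approximating the logarithm.** Put $\delta=\epsilon/2$ and $h=-2\ln\max(f,\delta)$. Then $0\le h\le h_0:=2\ln(1/\delta)$. Let $R=2^m$ be the least power of two with $R\ge8\delta^{-4}$. Consider the Fejér kernel
$$\Phi(y)=\prod_{t=1}^d\prod_{l=0}^{m-1}\cos^2(2^{l-1}y_t)=R^{-d}\sum_{j\in\mathbb Z^d}\prod_{t=1}^d\Big(1-\frac{|j_t|}R\Big)_+e^{\mathrm ij\cdot y}.$$
On any shifted grid $\mathcal G_\theta=\theta+(2\pi/R)\mathbb Z_R^d$ we have $\sum_{c\in\mathcal G_\theta}\Phi(x-c)=1$. Set
$$h_\theta(x)=\sum_{c\in\mathcal G_\theta}h(c)\Phi(x-c).$$

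The map from values of $f$ to values of $h$ is $(2/\delta)$-Lipschitz. For uniform $\theta$, Jensen's inequality and Parseval's identity give
$$\mathbb E_\theta\|h_\theta-h\|_2^2\le\frac4{\delta^2}\int R^d\Phi(y)\,\|f(\cdot-y)-f\|_2^2\,dy\le\frac8{\delta^2R}\sum_j|j|_1|\hat f(j)|^2\le\delta^2.$$
Fix $\theta$ with $\|h_\theta-h\|_2\le\delta$.

**The circuit.** Let $M=\lceil h_0^2/\delta\rceil\ge2h_0$. For each $c\in\mathcal G_\theta$, use $M$ independent copies of the following block. In three layers, prepare $dm$ independent qubits that read 1 with probabilities $\cos^2(2^{l-1}(x_t-c_t))$, and one more that reads 1 with probability $h(c)/M$. Compute their AND into a flag by Lemma 10.

Measuring only the flags gives
$$P(x)=\prod_{c\in\mathcal G_\theta}\Big(1-\frac{h(c)\Phi(x-c)}M\Big)^M.$$
Since $0\le-\ln(1-y)-y\le y^2$ on $[0,1/2]$, we have $|{-\ln P}-h_\theta|\le h_0^2/M\le\delta$. The map $u\mapsto e^{-u/2}$ is $\frac12$-Lipschitz on $[0,\infty)$. Hence $\|\sqrt P-\max(f,\delta)\|_2\le\delta$, and so $\|\sqrt P-f\|_2\le\epsilon$.

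The width is $R^dM\,\mathrm{poly}(dm)$. The depth bound follows from Lemma 10 with $\nu=dm+1$.

If all qubits must be measured, copy each flag to a fresh qubit and invert its block. A block with flag probability $p$ then has all-zero *amplitude* $1-p$. Replacing $h$ by $h/2$ gives the same error bound, at twice the depth plus one. ∎

## C Proofs of Lemma 7 and Theorem 8

### C.1 Proof of Lemma 7

Fix $i\notin\mathcal C$ and put $\kappa=\Delta^{-\rho}/8$. The set $\mathrm{Ball}(i,\rho)$ avoids $H$, so the probabilities $p_{i'}$ in it sum to at most $\Delta^\rho\tau=\kappa^2$.

Let $Y_0=B_i$. For $1\le t\le\rho$, let $Y_t$ be the OR of the outcomes in $S_i$ at distance exactly $t$ from $i$. Let $Y_{\rho+1}$ be the OR of the remaining outcomes in $S_i$. For each $t$, the variables before $Y_t$ are jointly independent of those after it.

Write $w_{t,u}=\Pr[Y_t=\dots=Y_u=1]$ for $0\le t\le u\le\rho$. Keeping every second variable shows that
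$$w_{t,u}\le\kappa^{u-t+1},\qquad w_{0,u}\le(p_i/\kappa^2)\,\kappa^{u+1}.\tag{3}$$

For $0\le t\le\rho+1$ define
$$z_t=\Pr[Y_t=\dots=Y_{\rho+1}=0],\qquad z'_t=\Pr[Y_t=\dots=Y_\rho=0],\qquad\varphi_t=z_t/z'_t,$$
with $z'_{\rho+1}=1$. Then $z'_t\ge1/2$ and $\varphi_t\in[0,1]$. Also $q_i=1-z'_0/z'_1\le2p_i$.

Repeatedly substituting $\mathbf 1[Y_v=0]=1-\mathbf 1[Y_v=1]$ and using independence gives, for $t\le\rho$,
$$z_{t+1}-z_t=\sum_{v=t+1}^{\rho}(-1)^{v-t-1}w_{t,v-1}z_{v+1}+(-1)^{\rho-t}\Pr[Y_t=\dots=Y_\rho=1,\ Y_{\rho+1}=0].$$
The same identity holds for $z'$, with the last probability replaced by $w_{t,\rho}$. Subtract $\varphi_{t+1}$ times the second identity from the first. The left side becomes $z'_t(\varphi_{t+1}-\varphi_t)$, and each $z_{v+1}$ is replaced by $z'_{v+1}(\varphi_{v+1}-\varphi_{t+1})$. With $e_t=|\varphi_{t+1}-\varphi_t|$, we obtain
$$z'_te_t\le\sum_{v=t+1}^\rho w_{t,v-1}(e_{t+1}+\dots+e_v)+w_{t,\rho}.\tag{4}$$

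We claim that $e_t\le(8\kappa)^{\rho+1-t}$, and argue by downward induction from $t=\rho$. By (3) and the induction hypothesis, the right side of (4) is at most
$$2\sum_{v=t+1}^\rho\kappa^{v-t}e_v+\kappa^{\rho+1-t}\le\Big(\frac27+\frac18\Big)(8\kappa)^{\rho+1-t}\le\frac12(8\kappa)^{\rho+1-t}.$$
Since $z'_t\ge1/2$, the claim follows.

At $t=0$, the second bound in (3) gains a factor $p_i/\kappa^2$. Thus
$$\big|Z_{S_i\cup\{i\}}-(1-q_i)Z_{S_i}\big|=z'_0e_0\le32p_i(8\kappa)^{\rho-1}=32p_i\Delta^{-\rho(\rho-1)}.$$
Add the vertices outside $\mathcal C$ in increasing order. Every factor $1-q_i$ lies in $[0,1]$, so the total error is at most the sum of these errors. ∎

### C.2 Proof of Theorem 8

Let $N_0=2\Delta K$. Choose the least $\rho\ge2$ with $32\Delta^{-\rho(\rho-1)}N_0\le\delta e^{-K}/2$. Then
$$\rho=O\Big(1+\sqrt{(K+\ln(1/\delta))/D}\Big).$$
At each $x$, apply Lemma 7 with $H(x)=\{i:p_i(x)>\tau\}$ and a fixed order on $V$. We use three kinds of functions.

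1. For each $i\in V$, take $-\ln(1-q_i(x))$ if $i\notin\mathcal C(x)$, and zero otherwise. This is determined by the cones of $\mathrm{Ball}(i,2\rho)$.
2. For each connected $\Gamma\subseteq V$ with $|\Gamma|\le\Delta^\rho N_0/\tau$, take $\min\{K,-\ln Z_\Gamma(x)\}$ if $\Gamma$ is a connected component of $\mathcal C(x)$, and zero otherwise. This is determined by the cones within distance $\rho+1$ of $\Gamma$.
3. With $k=\lceil\log(2K/\delta)\rceil$, take all terms $KN_0^{-k}p_{i_1}\cdots p_{i_k}$ in the expansion of $K(N/N_0)^k$.

Each function involves at most $(K+k)\Delta^{O(\rho)}$ gates, which gives the stated $J$. Let $h$ be the sum of all these functions, and $h'$ the sum of the first two kinds.

If $N(x)\ge N_0$, then $h(x)\ge K$, and $-\ln P(x)\ge K$ by (2). Both minima equal $K$.

If $N(x)<N_0$, then $|H(x)|\le N_0/\tau$, so every component of $\mathcal C(x)$ occurs in the second kind. The components are independent, and therefore $\min\{K,h'\}=\min\{K,-\ln P'\}$. The function $y\mapsto\min\{K,-\ln y\}$ is $e^K$-Lipschitz on $[0,1]$. Lemma 7 gives
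$$|\min\{K,-\ln P\}-\min\{K,h'\}|\le\delta/2.$$
When $N\le N_0/2$, we also have $h-h'\le\delta/2$, as required. When $N>N_0/2$, inequality (2) gives $-\ln P>K$, and hence $K-\delta/2\le\min\{K,h'\}\le\min\{K,h\}\le K$. ∎

## D Proof of Theorem 4

Constants here depend only on $d,s$. All estimates hold for small $\epsilon$, uniformly in $D$.

Let $R=\lfloor c_1\epsilon^{-1/(s+d/2)}\rfloor$ and $Q=R^d$. We will choose $c_0\le1$ small, and then $c_1$ small. Set
$$(\mu,\lambda,\beta)=\begin{cases}(c_0R^{-s},\ 1,\ 1/12),&2s\ge d,\\[2pt](1/2,\ c_0R^{-s},\ (1/2-s/d)/6),&2s<d.\end{cases}$$
In both cases $\mu\lambda\ge c_0R^{-s}/2$ and
$$\lambda\ge c_0Q^{-1/2+6\beta}.\tag{5}$$

**Step 1: signs uncorrelated with small circuits.** Put $G=\lceil Q^{6\beta}\rceil$. Let $\mathcal A$ consist of all sets
$$\{z\in\mathbb Z_R^d:\ P_1(2\pi z/R)<yP_2(2\pi z/R)\},$$
where $y\in\mathbb R$ and $P_1,P_2$ are acceptance probabilities of networks with at most $G$ gates. The whole grid belongs to $\mathcal A$.

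There are $(GQ)^{O(G)}$ choices of wirings, gate types, measured sets and frequencies modulo $R$. For each choice, the $Q$ expressions $P_1-yP_2$ are polynomials of degree at most $2G+1$ in at most $64G+1$ real variables, namely $y$ and the real and imaginary parts of the gate entries.

We use Warren's bound, in the form that allows zero signs (Warren, 1968; Pollack and Roy, 1993): $Q$ polynomials of degree at most $k$ in $v\le Q$ variables have at most $(O(kQ/v))^v$ sign patterns. It gives $\ln|\mathcal A|=O(G\ln Q)$. By Hoeffding's inequality and a union bound, there are signs $\sigma_z\in\{\pm1\}$ with
$$\Big|\sum_{z\in A}\sigma_z\Big|\le Q^{1/2+4\beta}\qquad\text{for all }A\in\mathcal A.\tag{6}$$

**Step 2: the target.** Fix a smooth $\psi:\mathbb R^d\to[0,1]$, supported in $(-\frac12,\frac12)^d$ and equal to 1 on $[-\frac14,\frac14]^d$. Extend $\sigma$ periodically and define
$$f(x)=\mu\exp\Big(\lambda\sum_{z\in\mathbb Z^d}\sigma_z\,\psi\Big(\frac{Rx}{2\pi}-z\Big)\Big).$$
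Its derivatives of orders $1,\dots,s$ are $O(\mu\lambda R^s)=O(c_0)$. For small $c_0$, it lies in $\mathcal S^s_d$, with values in $[1/4,3/4]$ when $2s<d$.

Suppose $\|F-f\|_2\le\epsilon$. Averaging over $\theta\in[-\pi/(2R),\pi/(2R)]^d$ gives a shift for which the points $x_z=\theta+2\pi z/R$ satisfy
$$\sum_z|F(x_z)-f(x_z)|^2\le(2R)^d\epsilon^2\le(\mu\lambda/10)^2.$$
The last inequality holds for small $c_1$. Since $f(x_z)=\mu e^{\lambda\sigma_z}\ge\mu/e$, the relative error at each point is at most $e\lambda/10$. With $K_0=2\ln(a/\mu)$, taking logarithms gives
$$|\ln P(x_z)+K_0-2\lambda\sigma_z|\le\lambda\qquad\text{for all }z.\tag{7}$$
In particular, $P(x_z)\ge e^{-K}$ for $K=K_0+3$.

**Step 3: one core for the whole grid.** Choose the constant $C$ in the theorem so that $3^{2^D}\le Q^{\beta/2}$. Then $\Delta=O(\log^2Q)$ and $D=O(\log\log Q)$. Assume for contradiction that
$$\log a\le\frac{\beta^2\log^2Q}{8D}.\tag{8}$$

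Each encoding gate in a cone contributes one of the frequencies $-j,0,j$ to a term of $p_i$. Hence the function $z\mapsto p_i(x_z)$ has at most $3^{2^D}$ nonzero Fourier coefficients on $\mathbb Z_R^d$. It is nonnegative, so each coefficient is bounded in modulus by its mean. Writing $\bar p_i=\max_zp_i(x_z)$ and using (2), we get
$$\sum_i\bar p_i\le3^{2^D}\Delta K\le Q^\beta.\tag{9}$$

Apply Lemma 7 at every $x_z$, with $\rho=\lfloor\beta\log Q/(2D)\rfloor$ and the common set $H=\{i:\bar p_i>\tau\}$. Here $\rho\to\infty$ and $\Delta^\rho\le Q^\beta$. By (9), $|\mathcal C|\le64Q^{5\beta}$.

As functions of $2\pi z/R$, the quantities $Z_{\mathcal C}$, $Z_{T_i}$ and $Z_{T_i\cup\{i\}}$ are therefore acceptance probabilities of networks with at most $G$ gates. Indeed, we keep only the relevant cones and absorb $\theta$ into one fixed gate beside each encoding gate.

The error in Lemma 7 is at most $2^{-(\beta^2/2-o(1))\log^2Q/D}$. By (8), $e^K\le2^{(\beta^2/4+o(1))\log^2Q/D}$. Hence $|P'/P-1|\le\lambda/10$ on the grid, and (7) yields
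$$|\ln P'(x_z)+K_0-2\lambda\sigma_z|\le3\lambda/2.\tag{10}$$

**Step 4: correlation.** On the grid, $Z_{\mathcal C}\ge P'\ge e^{-K-1}$ and $-\ln(1-q_i)\le4\bar p_i$. Consequently
$$-\ln P'=\int_0^{K+1}\mathbf 1[Z_{\mathcal C}<e^{-u}]\,du+\sum_{i\notin\mathcal C}\int_0^{4\bar p_i}\mathbf 1[Z_{T_i\cup\{i\}}<e^{-u}Z_{T_i}]\,du.$$
Every indicator here describes a set in $\mathcal A$. By (10), (6) and (9),
$$\frac{\lambda Q}2\le\sum_z\sigma_z\big(\ln P'(x_z)+K_0\big)\le(2K+1+4Q^\beta)\,Q^{1/2+4\beta}=O(Q^{1/2+5\beta}).$$
This contradicts (5), so (8) is false. Since $\log Q=\Theta(\log(1/\epsilon))$, the theorem follows. ∎

## E Proof of Theorem 5

We use the following result of Chattopadhyay et al. (2019). If $g:\mathbb F_2^d\to\mathbb F_2$ is a polynomial of degree at most $r$, where $r\ge1$, then
$$\sum_{t=1}^d\big|\mathbb E_b(-1)^{g(b)+b_t}\big|=O(r),\tag{11}$$
with an absolute implied constant.

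**The target.** Let $L(x)=d^{-1/2}\sum_t\cos x_t$. The derivatives of $e^{\mathrm i\cos(x_t)/\sqrt d}$ of orders $1,\dots,s$ are bounded by $A_s/\sqrt d$ for some constant $A_s$. Since $e^{\mathrm iL}$ is a product of these functions,
$$\|\sin L\|_{H^s}^2\le\|e^{\mathrm iL}\|_{H^s}^2\le(1+sA_s^2/d)^d\le e^{sA_s^2}.$$
Set $\eta=\frac14e^{-sA_s^2/2}$ and $\epsilon_0=\eta/12$. Then $f_d\in\mathcal S^s_d$, with values in $[1/4,3/4]$.

We have $\mathbb EL=0$ and $\mathbb EL^2=1/2$. The central limit theorem and uniform integrability give $\mathbb E[L\sin L]\to\frac12e^{-1/4}>1/3$.

Let $\operatorname{clip}$ denote projection onto $[1/4,3/4]$, and put $\phi=\operatorname{clip}(F)$. If $\|F-f_d\|_2\le\epsilon_0$, then $\|\phi-f_d\|_2\le\epsilon_0$. For large $d$ it follows that
$$\mathbb E[\phi L]\ge\eta/4.\tag{12}$$

**Applying the structure theorem.** Use Theorem 8 with $K=2\ln(4a)$ and $\delta=\eta/24$, and write $h=\sum_\alpha h_\alpha$. The map $u\mapsto\operatorname{clip}(ae^{-u/2})$ is 1-Lipschitz and is constant for $u\ge K$. Hence
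$$|\phi-\Psi(e^{-h/K})|\le\delta,\qquad\text{where }\Psi(y)=\operatorname{clip}(ay^{K/2}).$$
The function $\Psi$ is constant on $[0,1/e]$, and it is $2K$-Lipschitz on $[0,1]$.

**Passing to polynomials.** Fix $\theta\in\mathbb T^d$ and restrict to $x=\theta+\pi b$ with $b\in\mathbb F_2^d$. Each encoding gate now depends on one parity of $b$. Take independent exponential random variables $\xi_\alpha$ of mean one, and let
$$I_\alpha(b)=\mathbf 1[\xi_\alpha<h_\alpha(\theta+\pi b)/K].$$
Each $I_\alpha$ is a Boolean function of at most $J$ parities, so it has degree at most $J$ over $\mathbb F_2$. The indicator $A(b)$ that all $I_\alpha(b)$ vanish has mean $e^{-h/K}$.

Following Razborov (1987), replace $A$ by $\prod_{l=1}^k(1+\sum_{\alpha\in\Omega_l}I_\alpha)$, where the $\Omega_l$ are independent uniformly random subsets. This polynomial has degree at most $kJ$. At each $b$ it differs from $A(b)$ with probability at most $2^{-k}$.

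Let $M=\lceil K^2/\delta^2\rceil$ and $k=\lceil\log(M/\delta)\rceil$. Let $\hat y(b)$ be the real average of $M$ independent copies of this random polynomial. For an independent uniform $\zeta\in[0,1]$, put
$$g(b)=\mathbf 1[\zeta<\Psi(\hat y(b))].$$
Every realization of $g$ is a Boolean function of the $M$ copies, so it has degree at most $MkJ$. At each $b$,
$$|\mathbb Eg(b)-\phi(\theta+\pi b)|\le\delta+K/\sqrt M+M2^{-k}\le3\delta.$$

**Conclusion.** We have $L(\theta+\pi b)=d^{-1/2}\sum_t(-1)^{b_t}\cos\theta_t$. Apply (11) and average over $g$ and uniform $\theta$. This gives
$$\mathbb E[\phi L]\le3\delta+O(MkJ/\sqrt d).$$
By (12), $MkJ=\Omega(\sqrt d)$. As $\delta$ depends only on $s$, we have $MkJ=2^{O(D+\sqrt{DK})}$. Thus $D+\sqrt{DK}\ge c'\log d$ for some $c'=c'(s)>0$. If $D\le(c'/2)\log d$, then
$$2\ln(4a)=K\ge\frac{c'^2\log^2d}{4D},$$
which proves the theorem for large $d$. ∎

## F Proof of Theorem 6

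Define $\phi$, $L$ and $K=2\ln(4a)$ as in Appendix E, so that (12) holds. Realize each stochastic gate with its own independent uniform seed, and let $\omega$ denote all the seeds. An outcome $B_i(\omega,x)$ depends on the seeds in its cone and on at most $\ell=k2^D$ coordinates.

Let $V_t$ be the set of outcomes whose cones read $x_t$. Put $m_t(x)=\sum_{i\in V_t}p_i(x)$, so that $\sum_tm_t\le\ell N$. Write $x^t$ for $x$ with $\pi$ added to coordinate $t$. We bound
$$\mathcal I=\mathbb E_x\sum_t\big(\phi(x)-\phi(x^t)\big)_+.$$

Only points with $P(x)>e^{-K}$ contribute, and we restrict to them. By (2), $N(x)\le\Delta K$, and hence $N(x^t)\le\Delta K+m_t(x^t)$. Let $A_x$ be the event of acceptance at $x$. Since $\operatorname{clip}(cy)\ge c\operatorname{clip}(y)$ for $0\le c\le1$ and $y\ge0$,
$$\big(\phi(x)-\phi(x^t)\big)_+\le\Big(1-\frac{P(x^t)}{P(x)}\Big)_+\le\mathbb E\Big[\sum_{i\in V_t}B_i(\omega,x^t)\,\Big|\,A_x\Big].\tag{13}$$

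First consider pairs $(x,t)$ with $m_t(x^t)>\Delta K$. At $y=x^t$ they satisfy $m_t(y)>N(y)/2$. For each $y$ there are at most $2\ell$ such $t$. The map $x\mapsto x^t$ preserves measure, so these pairs contribute at most $2\ell$ to $\mathcal I$.

For the remaining pairs, let $T(x)=\{t:m_t(x^t)\le\Delta K\}$ and
$$X_i=\sum_{t\in T(x):\ i\in V_t}B_i(\omega,x^t)\in[0,\ell].$$
The $X_i$ in one color class $I$ are independent. Since $e^y\le1+2y$ on $[0,1]$, their sum $X_I$ satisfies $\mathbb Ee^{X_I/\ell}\le e^{2\mathbb EX_I/\ell}$. Conditional Jensen's inequality and $\Pr[A_x]\ge e^{-K}$ give
$$\mathbb E[X_I\mid A_x]\le\ell K+2\mathbb EX_I.$$
Summing over the colors and using (13), the terms with $t\in T(x)$ total at most $\Delta\ell K+2\sum_{t\in T(x)}m_t(x^t)$.

For these terms $N(x^t)\le2\Delta K$. Changing variables to $y=x^t$ in each term bounds the average of the last sum by
$$\mathbb E_y\Big[\mathbf 1[N(y)\le2\Delta K]\sum_tm_t(y)\Big]\le2\Delta\ell K.$$
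Altogether, $\mathcal I\le2\ell+5\Delta\ell K\le7\Delta\ell K$.

Finally,
$$\mathbb E[\phi\cos x_t]=\tfrac12\,\mathbb E[(\phi(x)-\phi(x^t))\cos x_t]\le\mathbb E(\phi(x)-\phi(x^t))_+.$$
Together with (12), this gives $\eta\sqrt d/4\le\mathcal I\le7k8^DK$. Therefore $\ln(4a)\ge\eta\sqrt d/(56k8^D)$. ∎
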